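# The Price of Harmless Changes in Bandits under Risk Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a risk-neutral bandit, a change in the reward distributions is free as long as the best arm stays the same. Under a risk criterion such a change has a price, and we determine it. Consider $K$ arms, $T$ rounds, rewards with a bounded moment of order $1+\epsilon$, at most $S-1$ switches of the best arm, and a distortion risk measure with nonlinear distortion $g$. Under mild conditions, the minimax normalized regret is, up to logarithmic factors,

$$\Big(\frac{KS}{T}\Big)^{\frac{\epsilon}{1+\epsilon}}+\omega_2\Big(g,\big(\tfrac LT\big)^{1/2}\Big)\qquad\text{or}\qquad\Big(\frac{KS}{T}\Big)^{\frac{\epsilon}{1+\epsilon}}+\omega_3\Big(g,\big(\tfrac VT\big)^{1/3}\Big)+\frac VT,$$

according as the distributions change $L$ times or drift by a total Wasserstein distance $V$. Here $\omega_s$ is the $s$-th modulus of smoothness. The price therefore depends on the smoothness of the risk measure, and on neither the number of arms nor the tails. One algorithm attains both rates without knowing $L$ or $V$. The lower bound on the price holds for each individual $g$, even when no arm's risk ever changes.

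## 1 INTRODUCTION

Non-stationary multi-armed bandits model repeated choices among options whose reward distributions move over time. A basic question is which of these movements the learner has to pay for. For the mean of bounded rewards the answer is known. Exp3.S (Auer et al., 2002) has normalized regret $\widetilde O(\sqrt{KS/T})$ when the best arm switches fewer than $S$ times, whatever else happens to the distributions.

Bhatt et al. (2023) combined non-stationarity with heavy tails and risk criteria. Their main guarantee charges for every distributional change and assumes that each change visibly moves the risk. Their Section 4.3.1 seeks a stronger kind of guarantee, in which only substantial changes of the risk values matter. This paper determines how far one can go in that direction. The answer differs from one risk measure to another, and it is given by a classical quantity from approximation theory.

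*Motivating Example:* A fund allocates among strategies whose managers rebalance to hold a risk score at a target. The shape of each return distribution changes often, while the scores and their ranking rarely do. Restarting at every change wastes data. Pooling data across changes is biased, because a mixture of distributions with equal risk can have a different risk. The fund would like to know how much of this cost is unavoidable, and whether its choice of risk measure matters.

### 1.1 MAIN CONTRIBUTIONS

1. We characterize the minimax regret, up to logarithms, for every distortion risk measure satisfying Assumptions 1 and 2. The result covers both abrupt changes and Wasserstein drift (Theorem 3). The price of $L$ changes is $\sqrt{L/T}$ for CVaR and $L/T$ for smooth distortions. Every intermediate exponent occurs for a coherent risk measure.

2. We prove the lower bound on this price with *risk-preserving* changes (Theorem 2). Standard moment matching separates the average values of a functional under two priors. Here each prior must lie on a single level set. We construct such priors for every admissible $g$ from an analytic curve of distributions along which the risk oscillates.

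3. We give a matching algorithm (Theorem 1). It needs no change detector, no detectability assumption, and no knowledge of the amount or type of non-stationarity beyond $S$.

For a comparison, fix $K$ and $S$, and take $L=\sqrt T$ and $\epsilon=1/3$. Charging for every change gives $(KL/T)^{\epsilon/(1+\epsilon)}\asymp T^{-1/8}$. The minimax rate for CVaR is $T^{-1/4}$, the same as in a stationary problem.

### 1.2 LITERATURE

Cassel et al. (2018) study stationary bandits under general risk criteria. The piecewise stationary guarantees of Bhatt et al. (2023) and Alami et al. (2023) scale with the total number of changes and assume detectability. Wang et al. (2024) study CVaR in online convex optimization under Wasserstein drift. For the mean, Besbes et al. (2014) treat variation budgets and Genalti et al. (2025) treat heavy tails. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) adapt to an unknown number of best-arm switches.

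Several ingredients come from earlier work. The non-convexity of level sets of CVaR and other distortion risk measures is known (Weber, 2006; Gneiting, 2011; Kou and Peng, 2016). Polynomial approximation and moment matching are standard in functional estimation (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016). Our algorithm borrows multilevel estimation (Giles, 2008), fixed share (Herbster and Warmuth, 1998), lazy resampling (Geulen et al., 2010), optimistic bonuses (Auer et al., 2002) and truncation (Bubeck et al., 2013). The lower bound uses an inequality of Foucart et al. (2009).

## 2 PROBLEM FORMULATION

There are $K\ge2$ arms and $T$ rounds. The rewards $X_{k,t}\sim F_{k,t}$ are independent, and their distributions are fixed in advance. In round $t$ the learner picks an arm $\pi_t$ and observes only $X_{\pi_t,t}$.

### 2.1 BANDIT MODEL

#### 2.1.1 NON-STATIONARITY

Let $W_1(F,F')=\int|F(z)-F'(z)|\,dz$ and $v_t=\max_kW_1(F_{k,t},F_{k,t+1})$. For $s\in\{2,3\}$, an instance has *budget $V$ of type $s$* if

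$$\sum_{t<T}v_t^{\,s-2}\le V,\qquad\text{where }0^0:=0.$$

Type 2 is the piecewise stationary model with at most $V$ changes, and there we also write $L$ for $V$. Type 3 is a drift budget. A simultaneous change of all arms counts once.

#### 2.1.2 HEAVY-TAIL REWARDS

Fix $\epsilon\in(0,1]$ and put $p=1+\epsilon$. Every $F_{k,t}$ belongs to $\mathcal P=\{F:\int|z|^p\,dF\le1\}$. Other moment bounds reduce to this one by scaling.

#### 2.1.3 RISK FUNCTION AS PERFORMANCE MEASURE

Write $\bar F=1-F$. The criterion to be maximized is

$$U(F)=\int_0^\infty g(\bar F(z))\,dz-\int_{-\infty}^0\big(1-g(\bar F(z))\big)\,dz .$$

**Assumption 1** (Regularity). *The function $g:[0,1]\to[0,1]$ is nondecreasing and $G$-Lipschitz, with $g(0)=0$ and $g(1)=1$. It is $C^4$ on $[0,a]$ and on $[1-a,1]$ for some $a\in(0,1/2)$.*

**Assumption 2** (Non-degeneracy). *The function $g$ is not the identity, and $g'(0)+g'(1)>0$.*

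No smoothness beyond the Lipschitz property is required in $(a,1-a)$. Assumption 1 gives $|U(F)-U(F')|\le G\,W_1(F,F')$, and $|U|\le G$ on $\mathcal P$. Assumption 2 excludes the mean and criteria that are insensitive to both extreme tails. It is used only in the lower bounds, and it holds for every nonlinear convex $g$.

Define

$$\omega_s(g,h)=\sup_{0<t\le h}\ \sup_{0\le u\le1-st}\Big|\sum_{l=0}^s(-1)^l\binom sl g(u+lt)\Big|,\qquad\Omega_s(h)=\omega_s(g,h)+h^s .$$

For nonlinear $g$ we have $\Omega_2\asymp\omega_2(g,\cdot)$ on $(0,1]$. Throughout, $c$ and $C$ are positive constants that depend only on $g$.

### 2.2 OBJECTIVE VIA REGRET

The normalized regret is

$$\mathcal R_\pi(T)=\frac1T\,\mathbb E\sum_{t=1}^T\Big(\max_kU(F_{k,t})-U(F_{\pi_t,t})\Big).\tag{1}$$

This is the notion used by Alami et al. (2023). Bhatt et al. (2023) use the same oracle but evaluate $U$ on pooled distributions, and then bound the result by gap-weighted counts of suboptimal pulls. All our statements concern (1).

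An instance has *$S$ phases* if some sequence $k_t\in\arg\max_kU(F_{k,t})$ switches at most $S-1$ times. We assume $KS\le T$. Let $\mathcal R^*_s(T,K,S,V)$ be the minimax value of (1) over instances with $S$ phases and budget $V$ of type $s$. We abbreviate

$$\rho=(KS/T)^{\epsilon/(1+\epsilon)},\qquad h=(V/T)^{1/s}.$$

### 2.3 EXAMPLES OF RISK FUNCTIONS

The table gives the order of $\Omega_s(h)$. Here $0<\alpha<1$, and every row satisfies both assumptions.

| Criterion | $g(u)$ | $L$ changes | Drift $V$ |
|---|---|---|---|
| CVaR at level $\alpha$ | $(u-1+\alpha)_+/\alpha$ | $(L/T)^{1/2}$ | $(V/T)^{1/3}$ |
| Power-weighted tail, $\gamma\ge1$ | $\big((u-1+\alpha)_+/\alpha\big)^\gamma$ | $(L/T)^{\min(\gamma/2,1)}$ | $(V/T)^{\min(\gamma/3,1)}$ |
| Mean–Gini | $(1-\alpha)u+\alpha u^2$ | $L/T$ | $V/T$ |
| Exponential spectrum, $\gamma>0$ | $(e^{\gamma u}-1)/(e^\gamma-1)$ | $L/T$ | $V/T$ |

## 3 MULTISCALE RISK ESTIMATION FOR HEAVY TAILS

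We split $U$ into layers. Layer $j$ can be estimated without bias from $4^j$ samples. A change can spoil that estimate only by about the size of the layer, so the layers that need long windows do little damage.

### 3.1 POLYNOMIAL LAYERS

Put $\psi(u)=(g(u)-u)/(u(1-u))$, so that

$$U(F)=\int z\,dF+\int\bar F(1-\bar F)\,\psi(\bar F)\,dz.$$

Let $R_0=R_1=0$. For $j\ge2$, let $R_j$ be the best uniform approximation of $\psi$ on $[0,1]$ by a polynomial of degree at most $2^{j-2}$. Writing $\|\cdot\|$ for the supremum norm, define for $j\ge1$

$$P_j=u(1-u)(R_j-R_{j-1}),\qquad U_j(F)=\int P_j(\bar F(z))\,dz,\qquad\kappa_j=2\|R_j-R_{j-1}\|.$$

Let $\mathcal B_nP(u)=\mathbb E\,P(\mathrm{Bin}(n,u)/n)$ be the Bernstein operator. With $n=4^j$, let $Q_j$ be the polynomial solution of $\mathcal B_nQ_j=P_j$ constructed in Section 7.1. For a sample with order statistics $X_{(1)}\le\dots\le X_{(n)}$, set

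$$D_j=\sum_{i=1}^{n-1}Q_j(1-i/n)\,\big(X_{(i+1)}-X_{(i)}\big).$$

Layer $0$ is the mean: $U_0(F)=\int z\,dF$, $D_0=X_1$ and $\kappa_0=1$.

### 3.2 PROPERTIES OF THE ESTIMATORS

**Proposition 1** (Layer Estimates). *Suppose Assumption 1 holds. Let $F\in\mathcal P$, and let $X_i\sim F_i\in\mathcal P$, $i\le4^j$, be independent. Then:*

*(i) $\kappa_j\le C\,\Omega_s(2^{-j})$ for $s=1,2,3$, and $|U(F)-\sum_{j\le J}U_j(F)|\le C2^{-J}$ for every $J\ge0$;*

*(ii) $(\mathbb E|D_j|^p)^{1/p}\le\kappa_j$;*

*(iii) $|\mathbb ED_j-U_j(F)|\le\kappa_j\min\{2,\ 2^j\max_iW_1(F_i,F)\}$.*

By (i) with $s=1$, the constant $c_0=\sup_j2^{j+1}\kappa_j\ge2$ is finite. Put $\lambda_j=c_02^j$.

## 4 ALGORITHM FOR REGRET MINIMIZATION

Set

$$J=\lfloor\log_2(1/\rho)\rfloor,\qquad\Lambda=J+1,\qquad\theta=\frac{(KS/T)^{1/p}}K,\qquad\eta=\frac{\theta}{32c_0\Lambda},$$

and let $N$ be the least multiple of $4^J$ with $N\ge T$.

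Rounds are grouped into *steps* of $\Lambda$ consecutive rounds, one for each *lane* $j=0,\dots,J$. The *blocks of level $j$* are the step intervals $\{m4^j+1,\dots,(m+1)4^j\}$. During a level-$j$ block $I$, lane $j$ tries to stay on one arm. We call this attempt a *run* and write $\lambda_I=\lambda_j$.

### 4.1 POLICY-DRIVEN TRUNCATION

The algorithm keeps a probability vector $w_\tau$ on the arms. For a level-$j$ block $I$, let $Y_{k,I}=4^j(\kappa_j-D_j)$, where $D_j$ is computed from arm $k$'s rewards in the rounds of lane $j$ during $I$. This loss is observed if the run completes on arm $k$.

Let $\mathrm{Trunc}(Y,b)=\mathrm{sign}(Y)\min\{|Y|,b\}$. If $I$ ends at step $\tau$, define

$$\beta_{k,I}=\lambda_I^p\,\theta^{p-1}w_{k,\tau}^{2-p},$$

$$Z_{k,I}=\mathbb 1\{w_{k,\tau}\ge\theta\lambda_I\}\Big(\mathbb 1\{\text{run completes on }k\}\,\mathrm{Trunc}\big(Y_{k,I},w_{k,\tau}/\theta\big)-\beta_{k,I}\Big).\tag{2}$$

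**Algorithm 1** Risk-Sensitive Layered Exponential Weights (RS-LEW)

Start from the uniform vector $w_1$. For steps $\tau=1,2,\dots$, until round $T$:

1. For each lane $j=0,\dots,J$, let $I$ be the level-$j$ block containing $\tau$, and let $\tau_0$ be its first step.
   - If $\tau=\tau_0$, draw $A_I\sim w_\tau$ and $\xi_I\sim\mathrm{Unif}[0,1]$ independently.
   - The run is *alive* if $\xi_Iw_{A_I,\tau_0}\le w_{A_I,\sigma}$ for all $\sigma\in[\tau_0,\tau]$. It *completes* on $A_I$ if it is alive at the last step of $I$.
   - If the run is alive, play $A_I$. Otherwise play a fresh draw from $w_\tau$ and discard the reward.
2. Put $Z_{k,\tau}=\sum_{I\text{ ending at }\tau}Z_{k,I}$ and $\hat\mu_{k,\tau}=Z_{k,\tau}/w_{k,\tau}$.
3. Update
$$w_{k,\tau+1}=\Big(1-\frac1N\Big)\frac{w_{k,\tau}e^{-\eta\hat\mu_{k,\tau}}}{\sum_lw_{l,\tau}e^{-\eta\hat\mu_{l,\tau}}}+\frac1{NK}.$$

### 4.2 DISCUSSION & ANALYSIS

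The orders 2 and 3 have a simple origin. A feature of $g$ at scale $t$ can be resolved only with about $t^{-2}$ samples. The environment can hide it by moving the distribution a distance $t$ every $t^{-2}$ rounds. Per round, this uses $t^2$ changes or $t^3$ units of drift.

The main difficulty for the algorithm is that fine layers need long runs, and a long run on an arm that has just become bad is expensive. Abandoning runs as the weights fall keeps every lane's play below $2w_\tau$, but it loses data. We show that the weights move only through noise, bias or regret. The cost of the lost data is then a small fraction of the regret itself, plus terms already in the bound.

### 4.3 RS-LEW ALGORITHM: PROPERTIES & MAIN RESULTS

**Theorem 1** (Regret of RS-LEW). *Suppose Assumption 1 holds. For $s\in\{2,3\}$, $0<V\le T$, and every instance with $S$ phases and budget $V$ of type $s$,*

$$\mathcal R_{\mathrm{RS\text-LEW}}(T)\le C\rho\log^3T+C\,\Omega_s(h)\log^2T.$$

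Call an instance *risk-preserving* if $U(F_{k,t})$ does not depend on $t$ for any arm $k$. Such an instance has one phase.

**Theorem 2** (Price of Risk-Preserving Changes). *Suppose Assumptions 1 and 2 hold. Let $s\in\{2,3\}$ and $1\le V\le T$. For every policy $\pi$ there is a risk-preserving instance with budget $V$ of type $s$ on which*

$$\mathcal R_\pi(T)\ge c\,\Omega_s(h)/\log^{19}T.$$

*This holds even if the learner observes the rewards of all arms.*

In particular, no vanishing bound on (1) can be stated in terms of the fluctuations of the risk values alone.

**Proposition 2** (Price of Switches). *Suppose Assumptions 1 and 2 hold and $V\ge S\rho^{s-2}$. Then $\mathcal R^*_s(T,K,S,V)\ge c\rho$.*

The condition says that the budget can pay for the switches. For $s=2$ it reads $L\ge S$. Combining the three statements gives the main result.

**Theorem 3** (Minimax Regret). *Suppose Assumptions 1 and 2 hold. For $s\in\{2,3\}$, $KS\le T$ and $\max\{1,S\rho^{s-2}\}\le V\le T$,*

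$$\frac{c}{\log^{19}T}\ \le\ \frac{\mathcal R^*_s(T,K,S,V)}{(KS/T)^{\frac\epsilon{1+\epsilon}}+\omega_s\big(g,(V/T)^{1/s}\big)+V/T}\ \le\ C\log^3T .$$

## 5 CONCLUSION & FUTURE WORK

Under a distortion risk measure, the minimax regret is the sum of two costs. Switches of the best arm are priced by the number of arms and the tails. All other changes are priced by a modulus of smoothness of the distortion, even if they leave every risk value unchanged.

Three limitations remain. (i) The bounds match only up to logarithmic factors, whose exponents we have not optimized. (ii) RS-LEW is tuned with $T$, $S$ and the moment condition, and we do not address adaptation to $S$. (iii) Assumption 1 excludes distortions that are singular at an endpoint, such as $\sqrt u$. Our lower-bound construction does not capture such singularities.

# Supplementary Materials

## 6 Facts from Approximation Theory

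Facts (F1)–(F3) are classical; see DeVore and Lorentz (1993). We use them with $s\le3$.

**(F1)** We have $\omega_s(f,\lambda t)\le(1+\lambda)^s\omega_s(f,t)$. For $f\in C[0,1]$ and $0<t\le1$, some $\phi\in C^s[0,1]$ satisfies $\|f-\phi\|+t^s\|\phi^{(s)}\|\le C\omega_s(f,t)$. The derivatives up to order $s$ of any $\phi\in C^s[0,1]$ are bounded by $C(\|\phi\|+\|\phi^{(s)}\|)$. For $d\ge s$, some polynomial of degree at most $d$ is within $Cd^{-s}\|\phi^{(s)}\|$ of $\phi$.

**(F2)** (Markov, Bernstein.) A polynomial $R$ of degree at most $d$ on $[0,1]$ satisfies

$$\|R'\|\le2d^2\|R\|,\qquad\|\sqrt{u(1-u)}\,R'\|\le d\|R\|,\qquad\|u(1-u)R''\|\le2d^2\|R\|.$$

For a continuous $2\pi$-periodic $f$, let $E_i(f)$ be its distance from the trigonometric polynomials of degree at most $i$. Its moduli of smoothness are taken over $\mathbb R$.

**(F3)** (Stechkin.) $\omega_s(f,1/n)\le Cn^{-s}\sum_{i=1}^ni^{s-1}E_{i-1}(f)$.

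**(F4)** (Foucart et al., 2009, Theorem 5.1.) For all integers $i,\nu\ge1$,

$$E_{i-1}(f)\le5\binom{2\nu}{\nu}^{-1}\omega_{2\nu}(f,2\pi/i).$$

## 7 Proof of the Upper Bound

### 7.1 Proof of Proposition 1

**Part (i).** The function $\psi$ is $C^3$ on $[0,a]\cup[1-a,1]$. Fix a smooth cutoff $\chi$ that equals $1$ on $[a/2,1-a/2]$ and vanishes near $0$ and $1$. Take $\phi$ from (F1) with $f=g$ and $t=1/d$. The function

$$(1-\chi)\psi+\chi\,\frac{\phi-u}{u(1-u)}$$

is within $C\Omega_s(1/d)$ of $\psi$, and its $s$-th derivative is at most $Cd^s\Omega_s(1/d)$. Hence (F1) gives $\|\psi-R_j\|\le C\Omega_s(2^{-j})$, the first few values of $j$ being trivial. This bounds $\kappa_j$. The second claim follows from $\Omega_1(t)\le Ct$ and

$$\int\bar F(1-\bar F)\,dz\le\int|z|\,dF.\tag{3}$$

**Construction of $Q_j$.** Put $Q_1=0$. For $j\ge2$ let $d=2^{j-2}$ and $n=4^j=16d^2$. Consider the space of polynomials $P=u(1-u)R$ with $\deg R\le d$, normed by $\|R\|$. The operator $\mathcal B_n$ preserves this space, because it fixes endpoint values and does not raise degrees.

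By (F2), $\|P''\|\le8d^2\|R\|$. Taylor's theorem gives

$$|\mathcal B_nP(u)-P(u)|\le\frac{u(1-u)}{2n}\|P''\|\le\frac14u(1-u)\|R\|.$$

So $\mathcal B_n$ is invertible on this space, with inverse of norm at most $2$. The polynomial $Q_j=\mathcal B_n^{-1}P_j$ therefore satisfies $|Q_j(u)|\le\kappa_ju(1-u)$. By (F2), $\|Q_j'\|\le(1+d/2)\kappa_j\le2^j\kappa_j$.

**Parts (ii) and (iii).** Both are immediate for $j=0$. For $j\ge1$ we have $D_j=\int Q_j(\bar F_n(z))\,dz$, where $\bar F_n$ is the empirical survival function. By (3), $|D_j|\le\kappa_jn^{-1}\sum_i|X_i|$, and Minkowski's inequality gives (ii).

Let $D_j'$ be computed from an i.i.d. sample $X_i'\sim F$. Then $\mathbb ED_j'=\int\mathcal B_nQ_j(\bar F)\,dz=U_j(F)$. Also

$$|D_j-D_j'|\le\|Q_j'\|\,n^{-1}\sum_i|X_i-X_i'|.$$

Coupling each $X_i'$ optimally with $X_i$ gives the second bound in (iii). The first follows from (ii). □

### 7.2 Proof of Theorem 1

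The parameters satisfy

$$\theta K\le\rho,\qquad(\theta K)^{p-1}=\rho,\qquad S/\theta=\rho T,\qquad\theta2^J\le1,\qquad2^{-J}\le2\rho,\qquad N\le2T.$$

Freeze the environment after round $T$ and run the algorithm for $N$ steps. This only adds nonnegative terms to the regret. Draw all rewards in advance, so that every $Y_{k,I}$ is defined.

Let $\mathcal H_\tau$ be generated by the random seeds and lane rewards of all blocks ending before step $\tau$. Write $\mathbb E_\tau$ for the corresponding conditional expectation. The vectors $w_1,\dots,w_\tau$ are $\mathcal H_\tau$-measurable. The seeds and lane rewards of any block containing $\tau$ are independent of $\mathcal H_\tau$.

Two facts follow. Given $\mathcal H_\tau$, each lane plays $k$ at step $\tau$ with probability at most $2w_{k,\tau}$. If $I$ ends at $\tau$, its run completes on $k$ with conditional probability

$$\underline w_{k,I}=\min_{\sigma\in I}w_{k,\sigma}.$$

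Let $q_I=1-\sum_k\underline w_{k,I}$. Let $\Delta_{k,\tau}\ge0$ be the gap of arm $k$ in the first round of step $\tau$. Define

$$\mathsf R=\mathbb E\sum_{\tau\le N}\langle w_\tau,\Delta_\tau\rangle,\qquad\mathsf Q=\sum_I\lambda_I\,\mathbb Eq_I .$$

Within a step, a gap changes by at most $2G\min\{1,\sum v_t\}$, the sum being over that step. Therefore

$$T\,\mathcal R_{\mathrm{RS\text-LEW}}(T)\le2\Lambda\mathsf R+2G\Lambda V.\tag{4}$$

**Step 1: bias.** Let $\mu_{k,I}=\mathbb EY_{k,I}$. Proposition 1(ii) gives $0\le\mu_{k,I}\le\lambda_I$ and $\mathbb E|Y_{k,I}|^p\le\lambda_I^p$. Spread each mean over its block by putting $\bar\mu_{k,\tau}=\sum_{I\ni\tau}\mu_{k,I}/|I|$.

Let $I_j(\tau)$ be the level-$j$ block containing $\tau$. Let $v(I)$ be the sum of $v_t$ over consecutive rounds within the steps of $I$. By Proposition 1, there are numbers $c_\tau$, independent of $k$, such that

$$|\bar\mu_{k,\tau}-c_\tau-\Delta_{k,\tau}|\le b_\tau:=C\rho+2\sum_{j\le J}\kappa_j\min\{1,2^jv(I_j(\tau))\}.\tag{5}$$

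For either type of budget, $\min\{1,2^jv(I)\}\le2^{j(s-2)}\sum v_t^{s-2}$, with the same range of summation as in $v(I)$. Hence

$$\mathsf B:=\sum_\tau b_\tau\le C\rho T+C\sum_{j\le J}\Omega_s(2^{-j})\min\{T,2^{js}V\}\le C\rho T+C\Lambda T\,\Omega_s(h).\tag{6}$$

The last inequality uses monotonicity when $2^{-j}\le h$. Otherwise it uses $\Omega_s(2^{-j})\le(2^{1-j}/h)^s\Omega_s(h)$, from (F1).

**Step 2: one update.** Let $I$ end at $\tau$, and write $w=w_{k,\tau}$ and $\beta=\beta_{k,I}$. We claim

$$\underline w_{k,I}\mu_{k,I}-2\beta\le\mathbb E_\tau Z_{k,I}\le\underline w_{k,I}\mu_{k,I},\qquad|Z_{k,I}|\le\frac{2w}\theta,\qquad\mathbb E_\tau Z_{k,I}^2\le\frac{4\beta w}\theta.\tag{7}$$

If $w<\theta\lambda_I$, then $Z_{k,I}=0$ and $0\le\underline w_{k,I}\mu_{k,I}\le w\lambda_I\le\beta$, so (7) holds.

Otherwise $\beta\le w/\theta$. Truncation in (2) changes the mean of $Y_{k,I}$ by at most $\lambda_I^p(w/\theta)^{1-p}=\beta/w$. The truncated variable has second moment at most $\lambda_I^p(w/\theta)^{2-p}=\beta/\theta$. Since $\underline w_{k,I}\le w$, these bounds give (7).

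By concavity, $\sum_k\beta_{k,I}\le\lambda_I^p(\theta K)^{p-1}\le C\rho|I|$. At most $\Lambda$ blocks end at any step, so (7) yields

$$|\eta\hat\mu_{k,\tau}|\le1,\qquad\eta\,\mathbb E\langle w_\tau,\hat\mu_\tau^2\rangle\le C\rho\sum_{I\text{ ending at }\tau}|I|.\tag{8}$$

**Step 3: exponential weights.** Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\log\frac{w_{k,\tau+1}}{w_{k,\tau}}\ge-\frac2N+\eta\big(\langle w_\tau,\hat\mu_\tau\rangle-\hat\mu_{k,\tau}\big)-\eta^2\langle w_\tau,\hat\mu_\tau^2\rangle .$$

Let $k_\tau$ satisfy $\Delta_{k_\tau,\tau}=0$ and switch at most $S-1$ times. Sum over each phase, and use (8) and $w_{k,\tau}\ge1/(NK)$. This gives

$$\mathbb E\sum_\tau\big(\langle w_\tau,\hat\mu_\tau\rangle-\hat\mu_{k_\tau,\tau}\big)\le\frac{S\log(NK)+2}\eta+C\Lambda\rho T\le C\rho T\log^2T.$$

At each level, fewer than $S$ blocks contain a switch of $k_\tau$. The upper bound in (7) therefore gives

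$$\mathbb E\sum_\tau\hat\mu_{k_\tau,\tau}\le\sum_\tau\bar\mu_{k_\tau,\tau}+2S\lambda_J,\qquad\text{and }S\lambda_J\le C\rho T.$$

For $\sigma\in I$ we have $\langle w_\sigma-\underline w_I,\mu_I\rangle\le\lambda_Iq_I$. The lower bound in (7) therefore gives

$$\mathbb E\sum_\tau\langle w_\tau,\hat\mu_\tau\rangle\ge\mathbb E\sum_\tau\langle w_\tau,\bar\mu_\tau\rangle-\mathsf Q-C\Lambda\rho T.$$

Combining these inequalities with (5),

$$\mathsf R\le2\mathsf B+\mathsf Q+C\rho T\log^2T.\tag{9}$$

**Step 4: abandoned runs.** Fix a level-$j$ block $I$ with first step $\tau_0$. For a vector-valued path $(x_\tau)_{\tau\in I}$, define the norm $\|x\|_I=\sum_k\max_{\tau\in I}|x_{k,\tau}|$. Then $q_I\le\|w-w_{\tau_0}\|_I$.

Write $\Pi_\sigma z=z-w_\sigma\sum_kz_k$, so that $\|\Pi_\sigma z\|_1\le2\|z\|_1$. Consider the probability vector proportional to $w_\sigma e^{-r\eta\hat\mu_\sigma}$, for $r\in[0,1]$. Its derivative at $r=0$ is $-\eta\Pi_\sigma Z_\sigma$. Its second derivative has $\ell_1$ norm at most $2e^2\eta^2\langle w_\sigma,\hat\mu_\sigma^2\rangle$. Hence

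$$w_{\sigma+1}-w_\sigma=-\eta\Pi_\sigma(Z_\sigma-\mathbb E_\sigma Z_\sigma)-\eta\Pi_\sigma\mathbb E_\sigma Z_\sigma+e_\sigma,\qquad\|e_\sigma\|_1\le C\eta^2\langle w_\sigma,\hat\mu_\sigma^2\rangle+\frac2N .$$

We sum each of the three terms over $\sigma\in[\tau_0,\tau)$ and bound the expected norm of the resulting path. Only blocks $I'\subsetneq I$ end at such steps, and their total length is at most $\Lambda|I|$.

*Remainder.* By (8), its contribution is at most $C\eta\Lambda\rho|I|+2|I|/N$.

*Martingale.* By Cauchy–Schwarz, $\|\Pi_\sigma Z_\sigma\|_2^2\le4\|Z_\sigma\|_1^2\le4\langle w_\sigma,\hat\mu_\sigma^2\rangle$. Apply Doob's $L^2$ inequality in each coordinate, then Cauchy–Schwarz over the coordinates, and then (8). The contribution is at most

$$C\sqrt{\eta K\Lambda\rho|I|}\le C\rho2^j.$$

*Drift.* Let $\circ$ denote the coordinatewise product. If $I'$ ends at $\tau'$ and $\sigma\in I'$, then $\|w_\sigma-\underline w_{I'}\|_1=q_{I'}$ and $\|w_\sigma-w_{\tau'}\|_1\le2q_{I'}$. With (7), this gives

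$$\Big\|\Pi_{\tau'}\mathbb E_{\tau'}Z_{I'}-\frac1{|I'|}\sum_{\sigma\in I'}\Pi_\sigma(w_\sigma\circ\mu_{I'})\Big\|_1\le4\lambda_{I'}q_{I'}+C\rho|I'|.$$

Sum the averages in this display over all blocks ending in $[\tau_0,\tau)$. The result is

$$\sum_{\sigma\in[\tau_0,\tau)}\Pi_\sigma(w_\sigma\circ\bar\mu_\sigma)\ -\ \sum_{i\le J}4^{-i}\sum_{\sigma\in I_i(\tau)\cap[\tau_0,\tau)}\Pi_\sigma(w_\sigma\circ\mu_{I_i(\tau)}).$$

Every coordinate of the second term is at most $\sum_i\lambda_i4^{-i}\min\{4^i,4^j\}\le C2^j$ in absolute value. After multiplication by $\eta$, it contributes at most $C\eta K2^j\le C\rho2^j$. For the first term, (5) and the nonnegativity of the gaps give

$$\|\Pi_\sigma(w_\sigma\circ\bar\mu_\sigma)\|_1=\sum_kw_{k,\sigma}\big|\bar\mu_{k,\sigma}-\langle w_\sigma,\bar\mu_\sigma\rangle\big|\le2\langle w_\sigma,\Delta_\sigma\rangle+2b_\sigma .$$

Altogether,

$$\mathbb Eq_I\le C\rho2^j+\frac{2|I|}N+\eta\,\mathbb E\Big[2\sum_{\sigma\in I}\big(\langle w_\sigma,\Delta_\sigma\rangle+b_\sigma\big)+4\sum_{I'\subsetneq I}\lambda_{I'}q_{I'}+C\Lambda\rho|I|\Big].$$

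Multiply by $\lambda_j$, sum over the $N4^{-j}$ blocks of level $j$, and then sum over $j$. Since $\eta\sum_j\lambda_j\le1/16$ and $\lambda_J\le C\rho T$, we obtain

$$\mathsf Q\le\tfrac18(\mathsf R+\mathsf B)+\tfrac14\mathsf Q+C\Lambda\rho T .$$

Thus $\mathsf Q\le(\mathsf R+\mathsf B)/6+C\Lambda\rho T$, and (9) gives $\mathsf R\le C\mathsf B+C\rho T\log^2T$. The theorem now follows from (4), (6), $\Lambda\le C\log T$ and $V\le T\,\Omega_s(h)$. □

## 8 Proof of the Lower Bounds

### 8.1 From Two Priors to Regret

**Lemma 1.** *Let $\mathsf P_+$ and $\mathsf P_-$ be finitely supported priors on $\mathcal P$, with $U=u_0\pm\Delta$ on their respective supports. Suppose all distributions in the supports are within $W_1$-distance $\gamma\in(0,1]$ of one another. Suppose also that, for some $1\le n\le T$, the mixtures $\int F^{\otimes n}\,d\mathsf P_\pm$ are within total variation $1/(2T)$. If $V\ge1$, then every policy has regret at least*

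$$\frac\Delta8\min\Big\{1,\frac{nV\gamma^{2-s}}T\Big\}$$

*on some risk-preserving instance with budget $V$ of type $s$.*

*Proof.* Let $m=\lfloor\min\{T/n,V\gamma^{2-s}\}\rfloor\ge1$. In world $\pm$, arm 1 receives an independent draw from $\mathsf P_\pm$ on each of $m$ consecutive intervals of $n$ rounds. It keeps the last distribution afterwards. All other arms have a fixed distribution in $\mathcal P$ with risk $u_0$, which exists by continuity of $U$ along mixtures. Every realization is risk-preserving and respects the budget.

The laws of all rewards in the first $mn$ rounds differ between the worlds by at most $1/2$ in total variation. Hence $\mathbb P_+(\pi_t\ne1)+\mathbb P_-(\pi_t=1)\ge1/2$ for $t\le mn$. In one of the worlds the average regret is at least $\Delta mn/(4T)$, and so it is on some realization. □

### 8.2 Proof of Theorem 2

**Step 1: the bound $ch^s$.** The Bernoulli$(u)$ distribution and the point mass at $g(u)$ both have risk $g(u)$. Their mixture with weight $r$ on the former has risk

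$$g(u)\,g\big(1-r(1-u)\big)+\big(1-g(u)\big)\,g(ru).$$

Suppose this equals $g(u)$ for all $u,r\in(0,1)$. Differentiating at $r=0$ gives

$$g(u)=\frac{g'(0)u}{g'(0)u+g'(1)(1-u)}.$$

Continuity at the endpoints forces both derivatives to be positive. Differentiating at $0$ and at $1$ then gives $g'(0)=g'(1)=1$. So $g$ is the identity, contrary to Assumption 2.

Hence some such mixture has a risk different from that of its components. Take one prior on the two components, and let the other be the point mass at their mixture. Lemma 1 with $n=\gamma=1$ gives regret at least $cV/T=ch^s$.

It remains to prove the bound $c\,\omega_s(g,h)/\log^{19}T$.

**Step 2: a large difference of high order.** Extend $g$ to a Lipschitz $2\pi$-periodic function $f$ that is $C^3$ on $[1-a,2\pi+a]$. For a large constant $C_1$, put

$$d=\lceil C_1\log T\rceil,\qquad\ell=12d^3,\qquad\nu=64d\ell^2,\qquad\mathsf b_l=4^{-\nu}\binom{2\nu}{\nu+l}\quad(|l|\le\nu).$$

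By (F1), and (F3) with $n=\lceil1/h\rceil$, some integer $1\le i\le2/h\le2\sqrt T$ satisfies

$$\omega_s(g,h)\le Cd\,(ih)^sE_{i-1}(f).$$

Apply (F4) and use $\binom{2\nu}\nu\ge4^\nu/(2\sqrt\nu)$. We obtain $x\in\mathbb R$ and $0<\sigma\le2\pi/i$ such that

$$\omega_s(g,h)\le Cd\sqrt\nu\,(ih)^s\delta,\qquad\delta:=\Big|\sum_l(-1)^l\mathsf b_lf(x+l\sigma)\Big|.\tag{10}$$

Since $f$ is Lipschitz, $\delta\le C/i$.

Let $C_2$ be a large constant, chosen after the constants in Steps 3–5. If $i\le C_2\nu$ or $\delta\le C_2i^{-3}$, then (10) gives $\omega_s(g,h)\le Cd\nu^{5/2}h^s\le Cd^{19}h^s$, and Step 1 finishes the proof.

So assume $i>C_2\nu$ and $\delta>C_2i^{-3}$. Put $a_0=\min\{a/8,1/(8G)\}$. For $C_2$ large,

$$(2\ell+\nu)\sigma\le a_0 .$$

If $f$ were in its $C^3$ region on all of $[x-\nu\sigma,x+\nu\sigma]$, we would have $\delta\le C\sigma^3$, which is excluded. After a shift by a period, this interval therefore meets $[a,1-a]$. Hence $x\in[a/2,1-a/2]$.

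**Step 3: an oscillating average of $g$.** The weights $2\mathsf b_l$ over even $l$ sum to one. Define

$$H(y)=\sum_{l\text{ even}}2\mathsf b_l\,f\big(x+(y+l)\sigma\big).$$

For $y\in[0,\ell]$ all the arguments lie in $[0,1]$, where $f=g$. At integers $m$ we have $H(m)=A_m+(-1)^mB_m$, where

$$A_m=\sum_l\mathsf b_lf\big(x+(m+l)\sigma\big),\qquad B_m=\sum_l\mathsf b_l(-1)^{m+l}f\big(x+(m+l)\sigma\big),\qquad|B_0|=\delta .$$

We show that both sequences are almost polynomial on $[0,\ell]$. The kernel $\mathsf b$ is the $d$-fold convolution of a centered $\mathrm{Bin}(128\ell^2,1/2)$ mass function. The first difference of that mass function has $\ell_1$ norm equal to twice its largest atom, which is at most $1/(4\ell)$. Writing $\nabla$ for the forward difference, we get for $1\le j\le d$

$$\|\nabla^jA\|,\ \|\nabla^jB\|\le C(4\ell)^{-j},\qquad\|\nabla^jA\|\le C\sigma(4\ell)^{1-j}.$$

The last bound applies one difference to the Lipschitz function $f$.

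Let $P_A(y)=\sum_{j<d}\binom yj\nabla^jA_0$, and define $P_B$ likewise. For integers $m\in[0,\ell]$, Newton's remainder formula gives

$$|A_m-P_A(m)|\le\binom md\|\nabla^dA\|\le C4^{-d}\le\delta/8,$$

and the same holds for $B$. The last inequality holds for $C_1$ large, because $\delta\ge(2\sqrt T)^{-3}$. For complex $|y|\le2\ell$ we have $|\binom yj|\le(2\ell)^j$, so

$$|P_A(y)-A_0|\le C\ell\sigma\qquad(|y|\le2\ell).\tag{11}$$

The maximum of $|P_B|$ on $[0,\ell]$ is at least $\delta$. By Markov's inequality in (F2), there is a subinterval of length $\ell/(4d^2)=3d$ on which $P_B$ has constant sign and $|P_B|\ge\delta/2$. This subinterval contains $d+2$ consecutive integers. At these integers $H-P_A$ alternates in sign and has absolute value at least $\delta/4$. The intermediate value theorem gives points $y_0<\dots<y_d$ in $[0,\ell]$ with

$$H(y_j)-P_A(y_j)=(-1)^j\delta/8.\tag{12}$$

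**Step 4: a curve of distributions.** We now realize $H-P_A$, up to a constant, as the risk along a curve. Put $m_+=x-2a_0$ and $m_-=1-x-2a_0$, and set

$$c_+=\int_0^\infty g(m_+e^{-z})\,dz,\qquad c_-=\int_0^\infty\big(1-g(1-m_-e^{-z})\big)\,dz .$$

The sum of the two integrands is nonnegative, $G$-Lipschitz, and at least $1/2$ at $z=0$. Hence $c_++c_-\ge1/(8G)$. Define

$$\vartheta(y)=-\frac{P_A(y)-A_0}{c_++c_-}.$$

Then $\vartheta(0)=0$. By (11), $|\vartheta(y)|\le C\ell\sigma\le1/4$ for $|y|\le2\ell$.

Let $\phi$ be the nonincreasing right-continuous step function on $[0,1)$ that takes each even value $l\in[-\nu,\nu]$ on a set of length $2\mathsf b_l$. For $y\in[0,\ell]$, define $F_y$ by

$$\bar F_y(z)=\begin{cases}1-m_-\exp\big(z/(1-\vartheta(y))\big),&z<0,\\ x+(y+\phi(z))\sigma,&0\le z<1,\\ m_+\exp\big(-(z-1)/(1+\vartheta(y))\big),&z\ge1.\end{cases}$$

This is a survival function. Its atoms at $0$ and $1$ have mass at least $a_0$, and its atoms in $(0,1)$ do not depend on $y$. Direct integration gives

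$$U(F_y)=H(y)+(1+\vartheta(y))c_+-(1-\vartheta(y))c_-=\text{const}+H(y)-P_A(y).$$

By (12), the distributions $F_{y_j}$ alternate between two exact level sets of $U$, whose values differ by $\delta/4$. Moreover, $W_1(F_y,F_{y'})\le C\ell/i$ and $\int z^2\,dF_y\le9$.

**Step 5: indistinguishability.** Let $\mathcal L_y=dF_y/dF_0$. At the atoms $0$ and $1$ it is affine in $y$, with slope at most $\sigma/a_0$ in absolute value. At the other atoms it equals $1$. On each tail it has the form $re^{-(r-1)z}$, where $r=1/(1\pm\vartheta(y))$ and $z$ is the distance from $[0,1]$.

These formulas extend analytically to $|y|\le2\ell$, and $\int\mathcal L_y\,dF_0=1$ there. On this disc $|r-1|\le1/3$, and

$$\int_0^\infty\big|re^{-(r-1)z}-1\big|^2e^{-z}\,dz=\frac{|r-1|^2}{2\,\mathrm{Re}\,r-1}.$$

It follows that $\|\mathcal L_y\|^2_{L^2(F_0)}\le1+C(\ell/i)^2$ on the disc.

Take $n=\lfloor c(i/\ell)^2\rfloor$ with $c$ small. Then $n\le T$, and $n\ge1$ for $C_2$ large. The product $\mathcal L_y^{\otimes n}$ has norm at most $2$ in $L^2(F_0^{\otimes n})$ on the whole disc. By Cauchy's formula, its $j$-th Taylor coefficient has norm at most $2(2\ell)^{-j}$. Its Taylor polynomial of degree $d-1$ therefore approximates it on $[0,\ell]$ within $4\cdot2^{-d}$ in $L^2$.

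Give $y_j$ the weight $\prod_{l\ne j}|y_j-y_l|^{-1}$. The $d$-th divided difference annihilates polynomials of degree below $d$. So the even-indexed and odd-indexed weights have equal total mass and equal moments up to order $d-1$. Normalize them to obtain priors $\mathsf P_+$ and $\mathsf P_-$ on the $F_{y_j}$. The Taylor polynomials cancel, and the two mixtures of $n$-fold products are within total variation $4\cdot2^{-d}\le1/(2T)$.

Divide all rewards by $3$, so that the distributions lie in $\mathcal P$. Apply Lemma 1 with $\Delta=\delta/24$ and $\gamma=C\ell/i\le1$. Since $ih\le2\le\ell$, inequality (10) shows that the regret is at least

$$c\,\delta\Big(\frac{ih}\ell\Big)^s\ \ge\ \frac{c\,\omega_s(g,h)}{d\sqrt\nu\,\ell^3}\ \ge\ \frac{c\,\omega_s(g,h)}{d^{14}}.$$

Together with Step 1, this proves the theorem. □

### 8.3 Proof of Proposition 2

We adapt the construction of Bubeck et al. (2013). Let $u=c_1KS/T$ for a small constant $c_1\le1/16$, and let $z=(2u)^{-1/p}$. Rewards are zero except for rare spikes.

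- If $g'(0)>0$, spikes equal $z$. They have probability $2u$ on one good arm and $u$ on the others.
- Otherwise $g'(1)>0$. Spikes equal $-z$, with probability $u$ on the good arm and $2u$ on the others.

All these distributions lie in $\mathcal P$. The gap is at least $czu\ge c\rho$. The two distributions are at $W_1$-distance $zu\le\rho$, and their Kullback–Leibler divergence in either direction is at most $2u$.

Choose the good arm uniformly and independently on each of $S$ consecutive intervals of length $n=\lfloor T/S\rfloor$, and keep the last choice afterwards. Every realization has $S$ phases and uses budget at most $S\rho^{s-2}\le V$.

Condition on the history before an interval, and compare with the environment that has no good arm in that interval. By Pinsker's and Jensen's inequalities, the expected number of pulls of the good arm is at most

$$\frac nK+n\sqrt{\frac{un}K}\le\frac{3n}4 .$$

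Summing over the intervals gives normalized regret at least $c\rho$. □
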